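# On the Limits of Implicit Deep Learning: Hardness of Global Convergence under Weight Decay

Claude

*Autonomous unpublished manuscript*

## Abstract

A deep equilibrium linear model applies an output layer to the fixed point of a linear recursion with softmax-normalized weights. Kawaguchi (2021) proved that gradient flow trains this model to global optimality at a linear rate, at any width. In this paper, we show that no polynomial-time algorithm extends this guarantee to weight decay unless P = NP. With two outputs, the square loss and orthogonal features, the regularized optimum at width $m$ is NP-hard to approximate within $m^{1-\delta}$ for every $\delta>0$. The exponent is optimal, because leaving the implicit layer untrained achieves a factor $O(m)$. When only the output layer is penalized, exact training takes polynomial time with one output and is complete for the existential theory of the reals with two. The same dichotomy holds without regularization when the output layer is frozen. We also give a dataset on which gradient flow from small initialization misses the regularized optimum by a factor of order $m$ at all times. Our reductions treat neurons as points in the plane and encode polynomial inequalities in the moving edges of their convex hull.

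## 1 Introduction

An implicit layer specifies its output through an equation. In a deep equilibrium model (Bai et al., 2019), the equation asks for a fixed point of one layer, so the model acts as a weight-tied network of infinite depth. Kawaguchi (2021) introduced a tractable instance, the *deep equilibrium linear model*

$$
f(x)=B\mathbf h,\qquad \mathbf h=\gamma\sigma(A)\mathbf h+\phi(x), \tag{1}
$$

where $\sigma$ is the column-wise softmax, $\gamma\in(0,1)$, and $\phi$ is a fixed feature map. The training objective is non-convex. For the square loss with full-rank features, he nevertheless proved that gradient flow approaches the global minimum at a linear rate, for every width and initialization.

That analysis comes close to regularized training in two places. The main theorem measures progress against the best loss over a norm ball of output layers, and a corollary includes a quadratic penalty intended to regularize the parameters. However, the ball is taken in the induced 1-norm, and the penalty acts on the predictions. Ordinary weight decay is not covered, and neither is training with a fixed output layer. These extensions may look routine, since (1) only computes linear functions of $\phi(x)$. In a sufficiently wide two-layer linear network, for example, weight decay amounts to a convex nuclear-norm penalty (Srebro et al., 2004).

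In this paper, we prove that both extensions are computationally intractable, already with two outputs. For weight decay, we determine the best polynomial-time approximation ratio up to a factor $m^{o(1)}$. It is achieved by setting $A=0$ and running ridge regression on $B$. For exact training, we locate the transition between one output and two. On every dataset in our reductions, Kawaguchi's theorem shows that unregularized training of both layers reaches zero loss at a linear rate.

Section 2 describes weight decay geometrically. Section 3 states the lower bounds, the matching algorithms, and an unconditional example for gradient flow. Section 4 discusses earlier work, and Section 5 gives limitations and open questions. Appendix A contains all proofs.

## 2 Preliminaries

A dataset consists of $n$ feature vectors $\phi(x_i)\in\mathbb R^m$ and targets $y_i\in\mathbb R^{m_y}$. We store them as the columns of $\Phi\in\mathbb R^{m\times n}$ and $Y\in\mathbb R^{m_y\times n}$. The square loss of a linear predictor $Z\in\mathbb R^{m_y\times m}$ is $L_0(Z)=\|Z\Phi-Y\|_F^2$. Vector norms and distances are Euclidean unless marked otherwise.

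### 2.1 Deep Equilibrium Linear Models with Weight Decay

The parameters of (1) are $A\in\mathbb R^{m\times m}$ and $B\in\mathbb R^{m_y\times m}$, and $\sigma(A)_{jk}=e^{A_{jk}}/\sum_ie^{A_{ik}}$. We call

$$
Z=BU^{-1},\qquad U=I_m-\gamma\sigma(A),
$$

the *predictor* of $(A,B)$, and set $L(A,B)=L_0(Z)$. For $\lambda>0$ and $\lambda'\ge0$, the regularized objective and its optimal value are

$$
F(A,B)=L(A,B)+\lambda\|B\|_F^2+\lambda'\|A\|_F^2,\qquad F^*=\inf_{A,B}F(A,B).
$$

Standard weight decay is the case $\lambda'=\lambda$. The case $\lambda'=0$ penalizes only the output layer, which is natural because $\sigma(A)$ is already normalized.

### 2.2 Preliminary Observation: Neurons as Points

Let $z_k$ and $b_k$ be the $k$-th columns of $Z$ and $B$. Let $K(Z)$ be the convex hull of $z_1,\dots,z_m$, and let $r(Z)=\max_k\|z_k\|$. Since $B=Z-\gamma Z\sigma(A)$, we have

$$
z_k-b_k\in\gamma K(Z)\qquad\text{for all }k. \tag{2}
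$$

This suggests the penalty

$$
\Omega(Z)=\sum_{k=1}^m\operatorname{dist}\big(z_k,\gamma K(Z)\big)^2 .
$$

**Proposition 1.**

1. *If $(A,B)$ has predictor $Z$, then $\|B\|_F^2\ge\Omega(Z)\ge(1-\gamma)^2r(Z)^2$.*
2. *For every $Z$ and $\alpha\in(0,1)$, some $(A,B)$ with predictor $Z$ satisfies $\|A\|_F\le m\log(m/\alpha)$ and $\|B\|_F\le\Omega(Z)^{1/2}+2\alpha\sqrt m\,r(Z)$.*
3. *If $\lambda'=0$, then $F^*=\min_Z\{L_0(Z)+\lambda\Omega(Z)\}$.*
4. *For a nonempty compact set $\mathcal B$, the infimum of $L$ over all $A$ and all $B\in\mathcal B$ is the minimum of $L_0(Z)$ over the pairs $(Z,B)$ that satisfy (2) with $B\in\mathcal B$.*

*Proof.* The columns of $\sigma(A)$ range independently over the positive probability vectors. See Appendix A.1. ∎

We call the minimizers in part 3 the *optimal predictors*. Under $\Omega$, a neuron costs nothing when it lies in a shrunken copy of the hull of all neurons. A few well-placed neurons can therefore remove the cost of many others. We will show that placing them is hard.

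## 3 Main Results

Section 3.1 concerns arbitrary algorithms, and Section 3.2 concerns gradient flow.

### 3.1 Complexity Analysis

#### 3.1.1 The Existential Theory of the Reals and Additional Notation

The class $\exists\mathbb R$ consists of the problems that reduce in polynomial time to deciding whether a system of polynomial equations and inequalities with integer coefficients has a real solution. It contains NP, and the inclusion is believed to be strict.

Throughout Section 3.1, $\gamma\in(0,1)$, $\lambda>0$ and $\lambda'\ge0$ are arbitrary fixed rationals, and the input is rational. To approximate $F^*$ within a factor $a$ means to output a number in $[F^*,aF^*]$.

**Definition 1.** A dataset is *orthogonal* if its feature vectors are nonzero and pairwise orthogonal, with lengths within a factor of two of each other.

For such a dataset, Corollary 1 of Kawaguchi (2021) states that gradient flow on $L$, from any initialization, satisfies

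$$
L(A_t,B_t)\le L(A_0,B_0)\exp\Big(-\frac{4\sigma_{\min}(\Phi)^2\,t}{m(1+\gamma)^2}\Big). \tag{3}
$$

#### 3.1.2 Main Hardness Theorems

Our first theorem covers standard weight decay as well as the case $\lambda'=0$.

**Theorem 1.** *For every $\delta\in(0,1)$, it is NP-hard to approximate $F^*$ within a factor $m^{1-\delta}$ on orthogonal datasets with $m_y=2$. Under the Exponential Time Hypothesis, no polynomial-time algorithm achieves the factor $m/(\log m)^{11}$ for all large $m$.*

*Proof.* We build a polygon whose edges can be positioned to cover a given family of points exactly when a formula is satisfiable. Repeating these points costs nothing in the satisfiable case and multiplies the cost otherwise. See Appendices A.2 and A.3. ∎

The value $F(A,B)$ can be evaluated to high precision in polynomial time, so finding parameters within these factors is also hard. Our second theorem identifies the complexity of exact training.

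**Theorem 2.** *Let $\lambda'=0$. Given an orthogonal dataset with $m_y=2$ and a rational $F_0$, deciding whether $F^*\le F_0$ is $\exists\mathbb R$-complete.*

*Proof.* The objective has no hard constraints, so the vertices of the polygon can leave their intended positions to lower the penalty. We make the total cost of the vertices constant along the intended motions. We then shift the targets to cancel the first-order gain from every other motion. See Appendices A.2 and A.4. ∎

Both theorems extend to each $m_y\ge2$ by appending zeros to the targets. The next proposition shows that the exponent and the number of outputs cannot be improved.

**Proposition 2.**

1. *For every $m_y$, the ridge regression problem $\min_BF(0,B)$ has value at most $mF^*/(1-\gamma)^2$.*
2. *If $m_y=1$ and $\lambda'=0$, then $F^*$ can be computed exactly in polynomial time.*
3. *If $m_y=2$, $\lambda'=0$, and three rows of $\Phi$ are zero, then the value of a convex program approximates $F^*$ within the factor $12/\gamma^2$.*

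*Proof.* See Appendix A.6. ∎

Part 3 shows a sensitivity to width that the unregularized problem does not have. Three neurons that receive no input lower the achievable ratio from $m^{1-o(1)}$ to a constant. They can also lower $F^*$ itself, so adding them does not solve the original instance.

#### 3.1.3 Examples: Optimal Sets and Constrained Output Layers

Without regularization, the minimizers of $L_0$ form an affine subspace. With a penalty on the output layer, they can have almost any shape.

**Corollary 1.** *Let $\lambda'=0$, and let $\mathcal S$ be a nonempty compact set defined by a finite system of non-strict polynomial inequalities over $\mathbb Q$. There is a rational orthogonal dataset with $m_y=2$ whose set of optimal predictors is homeomorphic to $\mathcal S$. The map from $\mathcal S$ is polynomial and its inverse is affine, both over $\mathbb Q$.*

*Proof.* The reduction for Theorem 2 preserves the whole solution set. See Appendix A.5. ∎

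For instance, the optimal predictor can be unique and have entries of arbitrarily high algebraic degree.

The construction also applies when $B$ is constrained and there is no penalty.

**Corollary 2.** *Each of the following problems is solvable in polynomial time for $m_y=1$, and is $\exists\mathbb R$-complete for $m_y=2$, even on orthogonal datasets.*

1. *Given $\omega\ge0$, decide whether $\inf\{L(A,B):\|B\|_F^2\le\omega\}=0$.*
2. *Given $B$, decide whether $\inf_AL(A,B)=0$.*

*In problem 2 with $m_y=2$, it is also NP-hard to distinguish the value $0$ from a value of at least $cm^{-8}$, even when the entries of $B$ and $\Phi$ are bounded by a constant. The constants depend only on $\gamma$.*

*Proof.* See Appendix A.5. ∎

Problem 1 is the Euclidean version of the benchmark $L_R^*=\inf\{L(A,B):\|B\|_1<(1-\gamma)R\}$ in Kawaguchi's main theorem. His bound $\|U^{-1}\|_1\le1/(1-\gamma)$, together with the limit $\sigma(A)\to I_m$, gives $L_R^*=\inf_{\|Z\|_1<R}L_0(Z)$, which is a convex problem. Thus the tractability of that benchmark depends on the choice of norm. Problem 2 shows that efficient global training also depends on the output layer being trainable.

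### 3.2 Understanding Dynamics Through an Explicit Dataset

For gradient flow, we need neither a complexity assumption nor a second output.

**Theorem 3.** *Fix $\gamma\in(0,1)$ and $m\ge2$. Let $m_y=1$ and $n=m-1$, let $\phi(x_i)$ be the $i$-th standard basis vector, and let $y_i=\rho$ for all $i$. For every sufficiently large $\rho$, there are $\lambda_0>0$ and a neighborhood of $(A,B)=(0,0)$ with the following property. If $0<\lambda\le\lambda_0$ and $0\le\lambda'\le\lambda$, then gradient flow on $F$ from any point of the neighborhood satisfies*

$$
F(A_t,B_t)\ge\gamma^2(m-1)F^*\qquad\text{for all }t\ge0.
$$

*Proof.* A good solution raises $z_m$ to about $\rho/\gamma$, which makes the other neurons nearly free. The flow fits the data while $z_m<\rho$, and afterwards it cannot cross the barrier at $z_m=\rho$. See Appendix A.7. ∎

For fixed $\gamma$, this factor has the same order as the guarantee of Proposition 2 for an untrained implicit layer.

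## 4 Related Work

Work on training equilibrium models after Kawaguchi (2021) has mainly established convergence. Ling et al. (2023) treat over-parameterized nonlinear models. Gao and Gao (2022) train only the implicit layer of an over-parameterized ReLU model. Dandapanthula and Ramdas (2025) prove convergence for linear equilibrium models without a softmax. On the negative side, Borisevich (2026) gives an exponential lower bound on the number of updates in a particular certified continuation scheme. Our hardness results apply to all algorithms.

The closest results to Theorem 2 concern explicit networks. Abrahamsen et al. (2021) prove $\exists\mathbb R$-completeness with linear activations, using an architecture designed for the reduction. For fully connected layered linear networks, unregularized training is tractable (see Brand et al., 2026). Bertschinger et al. (2023) prove $\exists\mathbb R$-completeness and algebraic universality for fully connected ReLU networks with two outputs, while the corresponding problem with one output is NP-complete. To our knowledge, no such result was known for equilibrium models. Here the model is both fully connected and linear in its features, and the one-output problem is in P.

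Weight decay is known to create bad minima in deep linear networks (Ziyin et al., 2022). Bartan and Pilanci (2021) prove NP-hardness for quadratic activations with vanishing weight decay, and Wang and Pilanci (2023) prove hardness within a small constant factor for two-layer ReLU networks. Theorem 1 gives a factor that is almost linear in the width, with a matching algorithm.

Several ideas in our proofs have precedents. Encoding products through points and lines goes back to von Staudt and underlies the universality theorem of Mnëv (1988). Dobbins et al. (2019) prove universality for nested polytopes in unbounded dimension. Sums of squared distances to a convex hull appear in archetypal analysis (Cutler and Breiman, 1994). The separation of time scales under small weight decay, which we use for Theorem 3, is studied in general by Boursier et al. (2025).

## 5 Conclusion

For deep equilibrium linear models, efficient global training does not survive weight decay, a Euclidean constraint on the output layer, or a frozen output layer, unless P = NP. With weight decay, the best worst-case ratio is essentially that of not training the implicit layer.

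The one-sided normalization is responsible for the weight decay results. A doubly stochastic matrix $P$ has spectral norm one, so $\|Z(I_m-\gamma P)\|_F\ge(1-\gamma)\|Z\|_F$, with equality at $P=I_m$. With such matrices in place of $\sigma(A)$, the problem with $\lambda'=0$ becomes ridge regression.

Our lower bounds are worst-case statements. They hold for every fixed $\lambda$, but the features and targets grow polynomially, so the regularization is weak relative to the data. We leave open the complexity for one output with $\lambda'>0$, and the complexity of exact training when arbitrarily many neurons without input may be added.

## A Proofs

**Additional notation.** We write $(x)_+=\max\{x,0\}$, $e_1=(1,0)$ and $e_2=(0,1)$. Until Appendix A.7, the letters $C$ and $c$ denote positive constants that depend only on $\gamma,\lambda,\lambda'$ and may change between occurrences. In Appendix A.2 they depend only on $\gamma$.

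### A.1 Proof of Proposition 1

The first inequality in part 1 follows from (2). For the second, $\gamma K(Z)$ lies in the ball of radius $\gamma r(Z)$, while some column has norm $r(Z)$.

For part 2, choose a column-stochastic $P$ such that $\gamma ZP_{*k}$ is the point of $\gamma K(Z)$ nearest to $z_k$. Put $P_\alpha=(1-\alpha)P+\alpha\mathbf 1\mathbf 1^\top/m$. Let $A$ be its entrywise logarithm, and let $B=Z(I_m-\gamma P_\alpha)$. Then $\sigma(A)=P_\alpha$ has entries in $[\alpha/m,1]$. Each column of $B$ is within $2\alpha r(Z)$ of the corresponding column of $Z(I_m-\gamma P)$. Both bounds follow.

Part 3 follows by letting $\alpha\to0$. The minimum exists because $\Omega$ is continuous and coercive.

For part 4, condition (2) says that $Z=B(I_m-\gamma P)^{-1}$ for some column-stochastic $P$. These matrices $P$ form a compact set on which the inverse is continuous, and the range of $\sigma$ is dense in that set. ∎

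### A.2 The Planar Construction

We begin with an overview. Four fixed points span a quadrilateral. Near one of its vertices we add short edges along a parabola, one for each inequality $fg\ge h$ to be encoded. The slope of an edge changes in proportion to $f$. A test point moves along the edge in proportion to $g$ and upward in proportion to $h$, so it stays below the edge exactly when $fg\ge h$.

The data can only impose linear relations that treat both output coordinates alike. Each free variable is therefore a point of the plane. We use three sides of the quadrilateral to confine these points to lines.

#### A.2.1 Bilinear systems

A *bilinear system* in $u\in\mathbb R^d$ is a list of inequalities

$$
f_l(u)g_l(u)\ge h_l(u),\qquad l=1,\dots,s.
$$

Each of $f_l,g_l,h_l$ is affine over $\mathbb Q$, and the absolute values of its coefficients, including the constant term, sum to at most one. Rescaling an inequality always achieves this. We require the list to contain $\frac{1-u_i}2\cdot\frac{1+u_i}2\ge0$ for every $i$. Thus $d\le s$, and all solutions lie in $[-1,1]^d$.

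Abrahamsen et al. (2018) proved that it is $\exists\mathbb R$-complete to decide whether equations of the forms $x=1$, $x+y=z$ and $xy=1$ have a common solution with all variables in $[1/2,2]$. Change variables affinely and write each equation as two inequalities. This shows that solvability of bilinear systems is $\exists\mathbb R$-hard.

#### A.2.2 Placing the neurons

Fix a bilinear system, and set

$$
H=\frac3\gamma,\qquad\Delta=\frac{1-\gamma}{16s},\qquad\epsilon=\frac{\Delta^2}{3H^2}.
$$

The free variables are $2d$ points $w=(\xi_1,\xi_1',\dots,\xi_d,\xi_d')$ of the plane, and $|w|$ denotes their largest norm. A vector $u\in\mathbb R^d$ is encoded by $w(u)$, which has $\xi_i=u_ie_1$ and $\xi_i'=u_ie_2$. For an affine function $f(u)=\alpha_0+\sum_i\alpha_iu_i$, define

$$
f^\to(w)=\alpha_0e_1+\sum_i\alpha_i\xi_i,\qquad f^\uparrow(w)=\alpha_0e_2+\sum_i\alpha_i\xi_i'.
$$

At $w(u)$, these equal $f(u)e_1$ and $f(u)e_2$. We use four kinds of points.

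**Anchors.** Let

$$
a_1=(1,-1),\quad a_2=(1,-H),\quad a_3=(-H-1,-H),\quad a_4=(0,1).
$$

Their hull $\mathcal Q$ is the part of the triangle

$$
\mathcal T=\{p:\ p_1\le1,\ p_2\ge-H,\ p_2-p_1\le1\}
$$

on which $2p_1+p_2\le1$. It contains the disc of radius $1/3$ about the origin.

**Corners.** For $1\le j\le2s$, let

$$
t_j=\frac{3+\gamma}4+j\Delta,\qquad c_j^0=(t_j,\,1-2t_j^2),\qquad\beta_j=t_j-\gamma.
$$

Then $\frac34(1-\gamma)\le\beta_j\le\frac78(1-\gamma)$ and $-1\le1-2t_j^2\le-\gamma-(1-\gamma)^2/8$. Hence every point within $\Delta^2$ of $c_j^0$ lies in the rectangle

$$
\mathcal R=\big[\gamma,\ 1-\tfrac{1-\gamma}{16}\big]\times[-2,-\gamma]\subset\mathcal T.
$$

Let $o_l$ be the mean of $c_{2l-1}^0$ and $c_{2l}^0$ with weights proportional to $\beta_{2l-1}$ and $\beta_{2l}$. Its first coordinate $\tau_l$ is at least $\Delta/3$ away from both $t_{2l-1}$ and $t_{2l}$. Let $\zeta_l\in(-4,-3)$ be the slope of the chord between these two points. The corners are

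$$
c_j(w)=c_j^0+\epsilon(t_j-\tau_l)f_l^\uparrow(w),\qquad j\in\{2l-1,2l\}.
$$

By the choice of $\tau_l$,

$$
\sum_j\beta_jc_j(w)=\sum_j\beta_jc_j^0\qquad\text{for every }w. \tag{4}
$$

**Pins.** Let $\bar a_k=(a_k+a_{k+1})/2$ for $k=1,2,3$. For each $i$, the six pins are

$$
\gamma(\bar a_1\pm\xi_i'),\qquad\gamma(\bar a_2\pm\xi_i),\qquad\gamma\big(\bar a_3\pm(\xi_i+\xi_i')\big).
$$

**Tests.** For each $l$, let

$$
q_l(w)=\gamma\big(o_l+\epsilon g_l^\to(w)+\epsilon\zeta_lg_l^\uparrow(w)+\epsilon^2h_l^\uparrow(w)\big).
$$

The anchors and corners form the *frame*. The pins and tests are the *probes*. Given an integer $N\ge1$, let the columns of $Z(w)$ be the anchors in order, then the corners, then $N$ copies of every probe. The width is

$$
m=4+2s+N(6d+s),\qquad\text{so that}\qquad sN\le m\le13sN.
$$

Finally, let $\nu(w)$ be the largest distance from a probe to $\gamma K(Z(w))$, and put $\nu_0=(1-\gamma)/4$.

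#### A.2.3 What the probes enforce

**Lemma 1.**

1. *If $u$ solves the system, then $\nu(w(u))=0$.*
2. *If $\nu=\nu(w)\le\nu_0$, then all corners lie in $\mathcal R$ and $K(Z(w))\subset\mathcal T$. Moreover, some $u$ satisfies $|w-w(u)|\le4\nu/\gamma$ and $f_l(u)g_l(u)\ge h_l(u)-C\nu/\epsilon^2$ for all $l$.*

*Proof.* For a given $u$, define the affine function

$$
\psi_l(p)=(p-o_l)_2-\big(\zeta_l+\epsilon f_l(u)\big)(p-o_l)_1 .
$$

Substituting the points at $w(u)$ gives

$$
\psi_l(c_{2l-1})=\psi_l(c_{2l})=0,\qquad\psi_l(q_l/\gamma)=\epsilon^2\big(h_l(u)-f_l(u)g_l(u)\big). \tag{5}
$$

Suppose that $u$ is a solution. Since $|u_i|\le1$ and $H>3$, the pins lie on sides of $\gamma\mathcal Q$. The point $q_l/\gamma$ has first coordinate $\tau_l+\epsilon g_l(u)\in[t_{2l-1},t_{2l}]$. By (5), it lies on or below the segment $[c_{2l-1},c_{2l}]$. It is within $6\epsilon$ of $o_l$, so it lies above the bottom side of $\mathcal Q$. It therefore belongs to $K(Z(w(u)))$, which proves part 1.

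We prove part 2 in four steps, writing $K=K(Z(w))$.

*Step 1: the frame spans $K$.* For a unit vector $v$, let $S=\max_{p\in K}\langle v,p\rangle$. Since $S\ge1/3$, every probe $q$ satisfies

$$
\langle v,q\rangle\le\gamma S+\nu\le S-(1-\gamma)/12. \tag{6}
$$

Thus $K$ is the convex hull of the frame.

*Step 2: $w$ is bounded.* Some pin has norm at least $\gamma|w|$, while every frame point has norm at most $2H+1+\epsilon|w|$. Step 1 gives

$$
\gamma|w|\le\gamma(2H+1+\epsilon|w|)+\nu,
$$

and hence $|w|\le3H$. Each corner is then within $3H\epsilon\le\Delta^2$ of its base position. So the corners lie in $\mathcal R$, and $K\subset\mathcal T$.

*Step 3: $w$ is close to an encoding.* Every pin is within $\nu$ of $\gamma\mathcal T$, and the midpoints $\bar a_k$ lie on the three sides of $\mathcal T$. Using both signs in each pair of pins gives

$$
|\langle e_1,\xi_i'\rangle|\le\frac\nu\gamma,\qquad|\langle e_2,\xi_i\rangle|\le\frac\nu\gamma,\qquad|\langle e_2-e_1,\xi_i+\xi_i'\rangle|\le\frac{\sqrt2\,\nu}\gamma.
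$$

Set $u_i=\langle e_1,\xi_i\rangle$. Then $|u_i|\le3H$ and $|w-w(u)|\le4\nu/\gamma$.

*Step 4: the inequalities nearly hold.* We claim that $\psi_l\le0$ on the frame at $w(u)$. First replace $\epsilon$ by zero. Then

$$
\psi_l(t,1-2t^2)=-2(t-t_{2l-1})(t-t_{2l}).
$$

This is at most $-4\Delta^2$ at $a_1$, at $a_4$, and at every corner other than $c_{2l-1}$ and $c_{2l}$. The same bound holds at $a_2$ and $a_3$, because $\psi_l$ increases in both coordinates. Restoring $\epsilon$ changes each of these values by at most $3H(H+3)\epsilon\le2\Delta^2$. Together with (5), this proves the claim.

Every column of $Z(\cdot)$ is $2$-Lipschitz with respect to $|\cdot|$. By Steps 1 and 3, the point $q_l(w(u))/\gamma$ is therefore within $C\nu$ of the hull of the frame at $w(u)$. Since $\psi_l$ is $6$-Lipschitz, its value at that point is at most $C\nu$. Equation (5) completes the proof. ∎

#### A.2.4 The cost of a configuration

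We treat $a_1$ as an additional corner that does not move. That is, we set $t_0=1$, $\beta_0=1-\gamma$ and $c_0(w)=c_0^0=a_1$. Equation (4) remains true with this corner included. Define

$$
\omega=\sum_{j=0}^{2s}\beta_j^2+(1-\gamma)^2\sum_{k=2}^4\|a_k\|^2\le Cs .
$$

**Lemma 2.** *There are a constant $\eta_0>0$ and a rational matrix $G$, computable in polynomial time and satisfying $\|G\|_F\le Cs$, with the following properties. Let $Z=Z(w)+E$ and $\eta=\|E\|_F$.*

1. *If $u$ solves the system, then $\Omega(Z(w(u)))\le\omega$.*
2. *The probe columns contribute at least $N(\nu(w)-2\eta)_+^2$ to $\Omega(Z)$.*
3. *If $\nu(w)\le\nu_0$ and $\eta\le\eta_0$, the frame columns contribute at least $\omega+\langle G,E\rangle-Cs\eta^2$.*

*Proof.* In part 1, the probes cost nothing by Lemma 1. The shrunken hull contains $\gamma[a_1,a_2]=\{\gamma\}\times[-3,-\gamma]$. Corner $j$ has first coordinate $t_j$ and second coordinate in $[-2,-\gamma]$, so it costs at most $\beta_j^2$. Each remaining anchor costs at most $\|a_k-\gamma a_k\|^2$.

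For part 2, adding $E$ moves each column by at most $\eta$. It also moves the hull by at most $\eta$ in Hausdorff distance. Apply these bounds to the $N$ copies of the farthest probe.

For part 3, let $S(v)=\max_k\langle v,z_k\rangle$. The inequality $\|p\|^2\ge2\langle v,p\rangle-\|v\|^2$ gives, for all $z$ and $v$,

$$
\operatorname{dist}(z,\gamma K(Z))^2\ge2\langle v,z\rangle-2\gamma S(v)-\|v\|^2. \tag{7}
$$

We first identify the columns that attain $S$. On the compact set $\{a_1,a_2,a_3,a_4\}\cup\mathcal R$, the function $\langle a_k,\cdot\rangle$ has the unique maximizer $a_k$ for $k=2,3,4$:

- For $k=2$, the value $1+H^2$ exceeds both $H^2-H-1$ and $1+2H$.
- The point $a_3$ has the strictly largest norm.
- The point $a_4$ is the only one with a positive second coordinate.

Likewise, the only maximizers of $\langle e_1,\cdot\rangle$ are $a_1$ and $a_2$. All margins depend only on $\gamma$. The probes have a constant margin by (6), and all columns of $Z(w)$ lie in $\mathcal T$. Hence, for small enough $\eta_0$, column $k$ attains $S(a_k)$ for $k=2,3,4$, and column 1 or 2 attains $S((1,\vartheta))$ whenever $|\vartheta|\le\eta_0$.

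Let $E_k$ be the $k$-th column of $E$. For $k=2,3,4$, inequality (7) with $v=(1-\gamma)a_k$ shows that column $k$ costs at least

$$
(1-\gamma)^2\big(\|a_k\|^2+2\langle a_k,E_k\rangle\big). \tag{8}
$$

For the corners, put $\vartheta=\langle e_1,E_2-E_1\rangle/(H-1)$, so that $|\vartheta|\le\eta$. With this choice, columns 1 and 2 have the same inner product with $(1,\vartheta)$ to first order, and

$$
S((1,\vartheta))\le1-\vartheta+\langle e_1,E_1\rangle+\eta^2.
$$

Let $\tilde E_j$ be the column of $E$ at corner $j$. Apply (7) to that corner with $v=\beta_j(1,\vartheta)$, and sum over $j$. By (4), the sum does not depend on $w$. The corners therefore cost at least

$$
\sum_{j=0}^{2s}\Big[\beta_j^2+2\beta_j\Big(\vartheta\,(1+\gamma-2t_j^2)+\langle e_1,\tilde E_j-\gamma E_1\rangle\Big)\Big]-Cs\eta^2. \tag{9}
$$

The constant terms in (8) and (9) add up to $\omega$. The terms linear in $E$ have explicit rational coefficients and total absolute value at most $Cs\eta$. They define $G$. ∎

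#### A.2.5 The features

Regard $w$ as a $2\times2d$ matrix. Every column of $Z(w)$ is a fixed point of the plane plus a scalar combination of the columns of $w$. Hence

$$
Z(w)=Z^0+wM
$$

for rational matrices $Z^0$ and $M\in\mathbb Q^{2d\times m}$. The pins show that $M$ has rank $2d$.

Given a positive integer $\mu$, let the columns of $\Phi$ be a rational orthogonal basis of $\ker M$ with lengths in $[\mu,2\mu]$. Gram–Schmidt orthogonalization, followed by scaling with powers of two, computes such a basis in polynomial time. Any dataset with these features is orthogonal.

Every $Z$ has a unique decomposition $Z=Z(w)+E$ in which the rows of $E$ lie in $\ker M$. We use this decomposition from now on, and write $\eta=\|E\|_F$ and $\nu=\nu(w)$. It satisfies

$$
Z\Phi-Z^0\Phi=E\Phi,\qquad\|E\Phi\|_F\ge\mu\eta. \tag{10}
$$

### A.3 Proof of Theorem 1

Take a 3SAT formula with $d$ variables, and represent its literals by $\pm u_i$. Form the bilinear system that consists of the required box inequalities, the inequalities $u_i\cdot u_i\ge1$, and

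$$
0\cdot0\ge-\tfrac14(1+\ell_1+\ell_2+\ell_3)
$$

for each clause with literals $\ell_1,\ell_2,\ell_3$. Then $s$ equals $2d$ plus the number of clauses.

A satisfying assignment gives a solution in $\{-1,1\}^d$. Conversely, suppose that $u$ violates no inequality by more than $1/10$. Then $|u_i|>0.9$ for all $i$, and $\ell_1+\ell_2+\ell_3\ge-1.4$ in every clause. Hence the signs of $u$ satisfy the formula. For an unsatisfiable formula, Lemma 1 therefore gives

$$
\nu(w)\ge cs^{-4}\qquad\text{for every }w. \tag{11}
$$

Set $\mu=\lceil\sqrt{\lambda N}\rceil$, $\rho=m^2$ and $Y=\rho Z^0\Phi$.

Suppose that the formula is satisfiable, and let $u$ be a solution. Apply part 2 of Proposition 1 to $\rho Z(w(u))$ with $\alpha=1/m$. The loss is zero and $\Omega$ is homogeneous of degree two, so Lemma 2 gives

$$
F^*\le\lambda\rho^2(\sqrt\omega+C)^2+4\lambda'm^2\log^2m\le C\rho^2s.
$$

Suppose that the formula is unsatisfiable. Write the predictor of any $(A,B)$ as $\rho(Z(w)+E)$. Proposition 1, Lemma 2, (10) and (11) give

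$$
F(A,B)\ge\lambda\rho^2N\big(\eta^2+(\nu-2\eta)_+^2\big)\ge\frac{\lambda\rho^2N\nu^2}5\ge c\rho^2Ns^{-8}.
$$

The second inequality is Cauchy–Schwarz applied to $\nu\le2\eta+(\nu-2\eta)_+$.

The two cases differ by a factor of at least $cN/s^9$, and hence by at least $cm/s^{10}$. For $N=s^{\lceil11/\delta\rceil}$ and large $s$, this exceeds $m^{1-\delta}$, and the reduction takes polynomial time.

For $N=2^{\lceil s^{0.95}\rceil}$ and large $s$, the factor exceeds $m/(\log m)^{11}$. A polynomial-time algorithm with that ratio would decide the formula in time $2^{O(s^{0.95})}$. Under the Exponential Time Hypothesis, 3SAT cannot be decided in time subexponential in the number of variables plus clauses (Impagliazzo et al., 2001). ∎

### A.4 Proof of Theorem 2

By Proposition 1, $F^*\le F_0$ holds exactly when there are real matrices $Z$ and $P$ with

$$
P\ge0,\qquad\mathbf 1^\top P=\mathbf 1^\top,\qquad\|Z\Phi-Y\|_F^2+\lambda\|Z-\gamma ZP\|_F^2\le F_0,
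$$

where $P\ge0$ is entrywise. Thus the problem lies in $\exists\mathbb R$.

For hardness, take any bilinear system. Let $N=C_1s$ for a large integer constant $C_1$, and let $\mu=\lceil\sqrt{\lambda N}\rceil$. Define

$$
\Lambda=G\Phi(\Phi^\top\Phi)^{-1},\qquad Y=Z^0\Phi+\frac\lambda2\Lambda,\qquad F_0=\lambda\omega+\frac{\lambda^2}4\|\Lambda\|_F^2.
$$

The rows of $E$ lie in the column space of $\Phi$, so $\langle\Lambda,E\Phi\rangle=\langle G,E\rangle$. Expanding the square loss gives

$$
J(Z):=\frac{L_0(Z)+\lambda\Omega(Z)-F_0}\lambda=\frac{\|E\Phi\|_F^2}\lambda-\langle G,E\rangle+\Omega(Z)-\omega. \tag{12}
$$

If $u$ is a solution, then $J(Z(w(u)))\le0$ by part 1 of Lemma 2.

Conversely, suppose that $J(Z)\le0$. By (10), (12) and part 2 of Lemma 2,

$$
N\eta^2+N(\nu-2\eta)_+^2\le\omega+\|G\|_F\,\eta\le Cs(1+\eta).
$$

For large $C_1$, this forces $\eta\le\eta_0$ and $\nu\le\nu_0$. Part 3 of Lemma 2 now applies, and its linear term cancels the one in (12):

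$$
0\ge J(Z)\ge(N-Cs)\eta^2+N(\nu-2\eta)_+^2.
$$

For $C_1>C$, we conclude that $\eta=\nu=0$ and $J(Z)=0$. By Lemma 1, $w=w(u)$ for a solution $u$.

We have shown that $J\ge0$ everywhere and that

$$
\{Z:J(Z)=0\}=\{Z(w(u)):u\text{ solves the system}\}. \tag{13}
$$

Since the minimum in Proposition 1 is attained, $F^*\le F_0$ if and only if the system is solvable. ∎

### A.5 Proofs of Corollaries 1 and 2

**Corollary 1.** Scale $\mathcal S$ by a rational factor so that all its coordinates lie in $[-1,1]$. Introduce a variable for every monomial of degree at least two, up to the largest degree in the description of $\mathcal S$. Define each new variable by an equation that multiplies a lower monomial by a coordinate. The original inequalities become affine.

The result is a bilinear system whose solution set is the graph of a polynomial map over $\mathcal S$. The map $u\mapsto Z(w(u))$ is injective and affine over $\mathbb Q$, so (13) proves the claim. ∎

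**Corollary 2.** Part 4 of Proposition 1 gives membership in $\exists\mathbb R$, as in Appendix A.4. The case $m_y=1$ is treated in Appendix A.6. For hardness, take $\mu=1$ and $Y=Z^0\Phi$, so that $L_0(Z)=0$ exactly when $E=0$.

In problem 1, let $N=C_1s$ and use $\omega$ from Lemma 2. The infimum is zero exactly when $\Omega(Z(w))\le\omega$ for some $w$. A solution of the system supplies such a $w$. Conversely, this inequality implies $N\nu^2\le\omega$, so $\nu\le\nu_0$ for large $C_1$. Lemma 2 then gives $\Omega(Z(w))\ge\omega+N\nu^2$. Thus $\nu=0$, and the system is solvable.

In problem 2, let $N=1$. Give $B$ the column $a_k$ at anchor $k$, the column $c_j^0$ at corner $j$, and the zero column at every probe. If $u$ is a solution, then $Z(w(u))$ satisfies (2). For the probes, this is Lemma 1. For the frame, it holds because $\|z_k-b_k\|\le\epsilon\le\gamma/3$.

Conversely, suppose that $Z$ satisfies (2). Its probe columns lie in $\gamma K(Z)$, so $\nu\le2\eta$ by part 2 of Lemma 2. By (10),

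$$
L_0(Z)\ge\eta^2\ge\nu^2/4.
$$

Zero loss therefore implies that the system is solvable. For the system of an unsatisfiable formula, (11) gives $L_0(Z)\ge cs^{-8}\ge cm^{-8}$. ∎

### A.6 Proof of Proposition 2

For part 1, let $(A,B)$ have predictor $Z$, and put $B'=Z(I_m-\gamma\mathbf 1\mathbf 1^\top/m)$. Then $(0,B')$ has the same predictor, and Proposition 1 gives

$$
\|B'\|_F^2\le\|Z\|_F^2\le m\,r(Z)^2\le\frac m{(1-\gamma)^2}\|B\|_F^2.
$$

For part 2, the hull $K(Z)$ is an interval. The set of pairs satisfying (2) is therefore the union, over $i,j\in\{1,\dots,m\}$, of the polyhedra

$$
\{(Z,B):\ \gamma z_i\le z_k-b_k\le\gamma z_j\ \text{ for all }k\}.
$$

Minimize $L_0(Z)+\lambda\|B\|_F^2$ on each polyhedron. Rational convex quadratic programs can be solved exactly in polynomial time (Kozlov et al., 1980). The same decomposition handles Corollary 2 for $m_y=1$: add the constraint $Z\Phi=Y$, and either minimize $\|B\|_F^2$ or fix $B$.

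For part 3, consider the convex program $V=\min_Z\{L_0(Z)+\lambda(1-\gamma)^2r(Z)^2\}$. Proposition 1 gives $V\le F^*$. Take a minimizer $Z$ and put $r=r(Z)$. Replace the three columns that do not affect $L_0$ by the vertices of an equilateral triangle centered at the origin, with inradius $r/\gamma$. All other columns now lie in the shrunken hull, and each new column costs at most $(1-\gamma)^2(2r/\gamma)^2$. Hence $F^*\le12V/\gamma^2$. ∎

### A.7 Proof of Theorem 3

We first follow the unregularized flow from the origin to its limit. We then show that the regularized flow passes near that limit and becomes trapped. Constants may now depend on $m$ and $\gamma$, and in Steps 2 and 3 also on $\rho$. They never depend on $\lambda$ or $\lambda'$. Both flows exist for all time because their objectives are smooth and nonnegative.

**Step 1: the unregularized flow.** Write $P=\sigma(A)$. The identity $dZ=(dB+\gamma Z\,dP)U^{-1}$ gives

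$$
\dot b_j-\gamma\sum_kP_{jk}\dot b_k=-\frac{\partial L_0}{\partial z_j},\qquad\dot A_{jk}=\gamma\,\dot b_kP_{jk}\big(z_j-(ZP)_k\big). \tag{14}
$$

The flow from the origin is invariant under permutations of the first $n$ neurons. Write $b,z$ for the common values of $b_k,z_k$ with $k\le n$, and put $b'=b_m$ and $D=z-z_m$.

In each column of $A$, the first $n$ entries solve the same scalar equation and so remain equal. The column sums remain zero. Thus $A$ is determined by $\theta=A_{11}-A_{m1}$ and $\theta'=A_{1m}-A_{mm}$. Put

$$
\pi=P_{m1}=\frac1{1+ne^\theta},\qquad\pi'=P_{mm}=\frac1{1+ne^{\theta'}}.
$$

The identity $B=Z-\gamma ZP$ and equation (14) become

$$
b=(1-\gamma)z+\gamma\pi D,\qquad D=\frac{b-b'}{1+\gamma(\pi-\pi')}, \tag{15}
$$

$$
\dot b'=\frac{\gamma n\pi}{1-\gamma\pi'}\,\dot b,\qquad(1-\gamma)(n\dot b+\dot b')=2n(\rho-z), \tag{16}
$$

$$
\frac d{dt}e^\theta=\frac{\gamma m}{n^2}(1-\pi)^2D\,\dot b,\qquad\frac d{dt}e^{\theta'}=\frac{\gamma m}{n^2}(1-\pi')^2D\,\dot b'. \tag{17}
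$$

Points with $z=\rho$ are stationary, so $z<\rho$ at every finite time. By (16), both $\dot b$ and $\dot b'$ are positive, and initially $\dot b'<\gamma\dot b$.

As long as $\dot b'\le\dot b$ has held, we have $D\ge0$. Then (17) gives $\pi,\pi'\le1/m$, and (16) gives $\dot b'/\dot b\le\gamma n/(m-\gamma)<\gamma$. By continuity, these bounds hold for all time. Therefore

$$
0\le b'\le\gamma b,\qquad\tfrac12(1-\gamma)b\le D\le2b.
$$

Integrating (17) gives

$$
c(1+b^2)\le e^\theta\le C(1+b^2),\qquad1\le e^{\theta'}\le C(1+b^2).
$$

Hence $\pi D\le C$, and (15) gives $b=(1-\gamma)z+O(1)$. The quantities $b,b',\theta,\theta'$ are increasing and bounded, so the parameters converge to a point $\Theta_\infty$. By (3), this point has $z=\rho$. It also has $z_m<\rho$ and $\|A\|_F=O(\log\rho)$. For large $\rho$, it therefore satisfies

$$
\|A\|_F^2+\|B\|_F^2\le(n+\gamma^2)(1-\gamma)^2\rho^2+O(\rho)<(n+\gamma)(1-\gamma)^2\rho^2. \tag{18}
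$$

We next bound the optimum. The predictor $Z=\rho(1,\dots,1,a)$ has zero loss and satisfies $\Omega(Z)\le\rho^2[n(1-\gamma a)^2+(1-\gamma)^2a^2]$. Minimize over $a$, and apply part 2 of Proposition 1 with $\alpha=1/\rho$. For large $\rho$,

$$
\frac{F^*}\lambda\le\frac{n(1-\gamma)^2\rho^2}{n\gamma^2+(1-\gamma)^2}+O(\rho)\le\frac{(1-\gamma)^2\rho^2}{\gamma^2}-1. \tag{19}
$$

Fix $\rho$ so that (18) and (19) hold.

**Step 2: the regularized flow passes near $\Theta_\infty$.** At every parameter value,

$$
\|\nabla L\|^2\ge\|\nabla L_0(Z)U^{-\top}\|_F^2\ge4\kappa L,\qquad\kappa=\frac1{m(1+\gamma)^2},
$$

since $\|U\|_2\le\sqrt m(1+\gamma)$. On the unit ball about $\Theta_\infty$, we also have $\|\nabla L\|\le C\sqrt L$, and the gradient of the penalty has norm at most $C\lambda$. While the regularized flow stays in this ball, its speed is at most $C(\sqrt L+\lambda)$, and

$$
\dot L\le-4\kappa L+C\lambda\sqrt L\le-2\kappa L+C\lambda^2.
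$$

Suppose that the flow is in the ball at time $T$, and put $t_1=T+\kappa^{-1}\log(1/\lambda)$. Up to time $t_1$ or the first exit from the ball,

$$
L(t)\le L(T)e^{-2\kappa(t-T)}+C\lambda^2,
$$

and the flow travels a distance of at most $C\big(\sqrt{L(T)}+\lambda\log(1/\lambda)\big)$.

Choose $T$ large, and then choose $\lambda_0$ and the neighborhood of the origin small. By continuous dependence on $[0,T]$, the regularized flow is as close to $\Theta_\infty$ at time $T$ as we wish. It then does not leave the ball before $t_1$. At time $t_1$, it is still as close as we wish, and $L=O(\lambda^2)$. By (18), we can thus ensure that

$$
z_m<\rho\qquad\text{and}\qquad F/\lambda\le(n+\gamma)(1-\gamma)^2\rho^2\qquad\text{at time }t_1. \tag{20}
$$

**Step 3: the barrier.** The bound on $F$ in (20) persists for $t\ge t_1$. It implies $z_k=\rho+O(\sqrt\lambda)$ for all $k\le n$. If $z_m$ reached $\rho$, then (2) would give $b_k=(1-\gamma)\rho+O(\sqrt\lambda)$ for all $n+1$ neurons. For small $\lambda_0$, this contradicts the bound on $F$.

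Hence $z_m<\rho$ for all $t\ge t_1$. By (2), we then have $b_k\ge(1-\gamma)\rho-O(\sqrt\lambda)$ for $k\le n$. Together with (19), this gives

$$
\frac{F(A_t,B_t)}\lambda\ge n(1-\gamma)^2\rho^2-O(\sqrt\lambda)\ge\gamma^2n\,\frac{F^*}\lambda
$$

for small $\lambda_0$. Since $F$ is non-increasing along the flow, the same bound holds before $t_1$. ∎
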